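\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmd}{\mathrm d}
\newcommand{\clK}{\mathcal K}
\newcommand{\clL}{\mathcal L}
\newcommand{\clP}{\mathcal P}
\newcommand{\clT}{\mathcal T}
\newcommand{\fkC}{\mathfrak C}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\tc}{\tau_{\rm c}}
\newcommand{\bfe}{\mathbf e}

\begin{document}
\title[The critical input delay under unforeseen convection]{The critical input delay for parabolic equations with small diffusion and unforeseen incompressible convection}
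\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reaction--convection--diffusion equations with a delayed input are considered in a bounded Lipschitz domain of dimension at least two, under Dirichlet or Neumann conditions. The reaction is bounded by~$\rho$, the velocity is solenoidal, tangent to the boundary, and bounded by~$\beta$, and their future values are unknown. It is shown that the supremum of the delays for which some causal controller stabilizes all these equations is $\pi\beta^{-1}\sqrt{\nu/\rho}+O(\nu)$, as the diffusion coefficient~$\nu$ tends to zero. For small~$\nu$, any fixed fraction less than one of this threshold is reached by an explicit decentralized output feedback, with finitely many actuators and sensors spread over the domain, and with no predictor or observer. For velocities with $r$ bounded time derivatives, the threshold has order $\nu^{1/(2r+2)}$. For local stabilization to periodic Navier--Stokes flows with bounded velocity and gradient, it is determined asymptotically up to a universal factor.
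\end{abstract}
\maketitle

\section{Introduction}
The usual remedy for a time delay~$\tau$ in the input of an unstable process is to feed back a prediction of the state at time~$t+\tau$. In this way Kunisch and Rodrigues~\cite{KR} stabilize, for every~$\tau$, nonautonomous equations such as
\begin{equation}\label{pde}
\tfrac{\partial}{\partial t}y-\nu\Delta y+ay+b\cdot\nabla y=f,\qquad y(0)=y_0,
\end{equation}
where $f(t)=Bu(t-\tau)$ is the control forcing. Their predictor integrates~\eqref{pde} over $[t,t+\tau]$, and therefore uses future values of $(a,b)$. If~$b$ is the velocity of an ambient fluid, we may know nothing about these values except a bound. We ask which delays can still be overcome.

Throughout, $\Omega\subset\bbR^d$, $d\ge2$, is a bounded Lipschitz domain, and~\eqref{pde} is taken with homogeneous Dirichlet or Neumann conditions. Given $\rho,\beta>0$, let~$\fkC_0$ be the class of measurable pairs $(a,b)$ on $\Omega\times\bbR_+$ with
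\begin{equation}\label{class}
|a|\le\rho,\qquad |b|\le\beta,\qquad \operatorname{div}b=0,\qquad b\cdot\mathbf n|_{\partial\Omega}=0.
\end{equation}
The last two conditions mean that $\int_\Omega b\cdot\nabla\phi\,\rmd x=0$ for all $\phi\in W^{1,1}(\Omega)$. Let $\tau_*(\fkC_0)$ be the supremum of the delays for which a single causal controller stabilizes the whole class. The controller may be nonlinear, may act everywhere in~$\Omega$, and may know the entire past of the state and of the coefficients. The main result, Theorem~\ref{T:main}, states that for fixed $(\Omega,\rho,\beta)$,
\begin{equation}\label{law}
\tau_*(\fkC_0)=\tc+O(\nu)\quad\text{as }\nu\to0,\qquad\text{where}\quad \tc\coloneqq\frac\pi\beta\sqrt{\frac\nu\rho}.
\end{equation}
The length $\pi\sqrt{\nu/\rho}$ is the critical patch size of population dynamics~\cite{KS}, that is, the length of the longest interval on which $\nu\partial_x^2+\rho$ has no growing Dirichlet mode. To leading order, stabilization is thus possible precisely when the flow cannot cross a critical patch during the delay.

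\subsection{On the novelties}
Predictor feedback for time-varying systems goes back to~\cite{Art}. For autonomous parabolic equations we refer to~\cite{Krs,DTV}, and for semilinear ones with a small Lipschitz constant to~\cite{KF}. The nonautonomous results in~\cite{KR} and the tracking result in~\cite{Cis} allow any delay, but use a preview over the whole prediction horizon. Sufficient conditions for the robustness of predictors against time-varying parameters are given, in discrete time, in~\cite{KK}.

Limits on the delay are known for particular families of controllers. See~\cite[Sect.~3]{KR}, where the threshold~$\rho^{-1}$ is found for static linear feedback of a scalar equation, and~\cite{MM} for time-invariant linear controllers and uncertain delays. The search for limits valid for all feedback laws follows Xie and Guo~\cite{XG,Guo}, who treated finite-dimensional discrete-time and sampled systems. We are not aware of an earlier result of this kind for delayed control under uncertain convection.

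The obstruction in~\eqref{law} is caused by transport. For $b=0$, every delay below $\pi/(2\rho)$ can be overcome, whatever the value of~$\nu$ (Remark~\ref{R:b0}). With convection, the threshold vanishes in the hyperbolic limit. This recalls the sensitivity of hyperbolic equations to small delays~\cite{Dat}, except that here no redesign of the feedback can help.

\subsection{Destabilizing effect of unforeseen convection}
Suppose that, in each time interval of length $\tau/2$, the flow shifts a wave by a quarter of its wavelength, either forwards or backwards. The two outcomes have opposite signs, and the controller has to act without knowing which one occurred. If $\tau>\tc$, this can be done to a wave long enough to be unstable. To make this rigorous in a general domain, we reduce it to a bound for the spectral radius of one operator, which turns out to be skew-adjoint.

\subsection{Stabilization without a predictor}
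Divide~$\Omega$ into small cells, each with one actuator and one averaging sensor, and let~$w_i$ be the output in the $i$-th cell. For each $\theta\in(0,1)$ we give numbers $(n,\varphi,q,\lambda)$, depending only on~$\theta$, such that the input
\begin{equation}\label{taps}
u_i(t)=-q\,u_i(t-\tau-\tfrac\tau n)-\lambda\rho\Bigl(w_i(t)-2\cos(\varphi)\,w_i(t-\tfrac\tau n)+w_i(t-\tfrac{2\tau}n)\Bigr)
\end{equation}
stabilizes~$\fkC_0$ for all $0<\tau\le\theta\tc$, if~$\nu$ and the cells are small enough. The cells do not communicate, no differential equation is solved online, and the coefficients are never measured.

Feedback based on local averages is well established without delay~\cite{AT}, and the recursion in~\eqref{taps} resembles that of extended time-delayed feedback~\cite{SSG}. The weights are suggested by the extremal problems of Fej\'er~\cite{Fej} and Bohman~\cite{Boh} for positive definite functions with bounded support. The stability proof is in the spirit of integral quadratic constraints~\cite{MR}.

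\subsection{Time regularity and fluid flows}
The destabilizing flow above changes direction rapidly. For an integer $r\ge1$, let $\fkC_r\subset\fkC_0$ be defined by the additional bounds $|\partial_t^jb|\le\beta$, $1\le j\le r$. We show that $\tau_*(\fkC_r)$ still vanishes with~$\nu$, with exact order $\nu^{1/(2r+2)}$.

We also consider local stabilization to Navier--Stokes trajectories (cf.~\cite{BRS}) on the torus, with velocity bounded by~$\beta$ and gradient bounded by~$\rho$. Sufficient bounds on the age of the observations are known in the related setting of data assimilation~\cite{FMT}. We show that the critical delay has exact order~$\tc$. This is the time needed to sweep an eddy of the viscous size $\sqrt{\nu/\rho}$ past a fixed point (cf.~\cite{Ten}).

\subsection{Contents}
Section~\ref{S:ass} contains the abstract setting and two scalar lemmas. Upper bounds for the critical delay are proved in Section~\ref{S:dest}, and stabilizing inputs are constructed in Section~\ref{S:stab}. In Section~\ref{S:sat} we specify the actuators and sensors and obtain the main theorem. Section~\ref{S:NS} concerns the Navier--Stokes equations, and Section~\ref{S:fin} collects final comments. An auxiliary vector field is constructed in the Appendix.

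\section{Assumptions and auxiliary results}\label{S:ass}
Let $V$ and $H=H'$ be real separable Hilbert spaces. Functions of time are extended by zero to $t<0$, and $g^{[\tau]}(t)\coloneqq g(t-\tau)$. We write~\eqref{pde} as
\begin{equation}\label{sys}
\dot y+Ay+\Arc y=f,\qquad y(0)=y_0\in H.
\end{equation}

\begin{definition}\label{D:strat}
Let~$\fkC$ be a class of coefficients $\Arc=\Arc(t)$ and let $\tau>0$. A \emph{$\tau$-delayed strategy} is a map $(y_0,\Arc)\mapsto f\in L^2_{\rm loc}(\bbR_+;V')$ on $H\times\fkC$ such that $f=0$ on $(0,\tau)$ and, for every $t>0$, the restriction $f|_{(0,t+\tau)}$ is determined by~$y_0$ and $\Arc|_{(0,t)}$. It is \emph{stabilizing} if there are $D,\mu>0$ such that
\[
|y(t)|_H\le D\rme^{-\mu t}|y_0|_H\qquad\text{for all }t\ge0\text{ and }(y_0,\Arc)\in H\times\fkC.
\]
The \emph{critical delay} $\tau_*(\fkC)$ is the supremum of the~$\tau$ for which a stabilizing strategy exists.
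\end{definition}
Any deterministic rule computing a locally square integrable input $u(t)$ from the past of the state and of the coefficients gives a strategy $f=Bu^{[\tau]}$, by the method of steps. A $\tau$-delayed strategy is also $\tau'$-delayed for every $\tau'<\tau$.

\subsection{Assumptions}
We fix $\rho,\gamma>0$ and set
\[
\tc\coloneqq\pi(\gamma\rho)^{-1/2},\qquad \varepsilon\coloneqq(\rho/\gamma)^{1/2}.
\]

\begin{assumption}\label{A:A}
The space~$V$ is densely and compactly embedded in~$H$. The operator $A\in\clL(V,V')$ is symmetric and nonnegative, and $|z|_V^2=|z|_H^2+\rho^{-1}\langle Az,z\rangle$.
\end{assumption}

\begin{assumption}\label{A:rc}
We have $\Arc=R+S$, with~$R$ and~$S$ strongly measurable in time and such that, for almost every~$t$ and all $z\in V$,
\[
|R(t)z|_H\le\rho|z|_H,\qquad (S(t)z,z)_H=0,\qquad |S(t)z|_H^2\le\gamma\langle Az,z\rangle .
\]
\end{assumption}

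\begin{assumption}\label{A:BW}
The control operator $B\in\clL(\bbR^m,H)$ and the output operator $W\in\clL(H,\bbR^m)$ satisfy $|BW|_{\clL(H)}\le M$ and $|BW-\mathbf 1|_{\clL(V,V')}\le\eta$.
\end{assumption}

For~\eqref{pde}--\eqref{class}, the first two assumptions hold with $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ or $H^1(\Omega)$, $A=-\nu\Delta$, $R=a$, $S=b\cdot\nabla$, and $\gamma=\beta^2/\nu$. Then~$\tc$ is as in~\eqref{law}, and $\varepsilon=\sqrt{\nu\rho}/\beta$. The third one is needed only for the output feedback, and is verified in Section~\ref{S:sat}.

\subsection{Auxiliary results}
Under Assumptions~\ref{A:A}--\ref{A:rc}, it is standard that~\eqref{sys} has a unique solution in $\mathcal C([0,\infty);H)\cap L^2_{\rm loc}(\bbR_+;V)$, and that
\begin{equation}\label{wp}
|y(t)|_H\le C_T\bigl(|y(t_0)|_H+|f|_{L^2((t_0,t);V')}\bigr),\qquad 0\le t-t_0\le T.
\end{equation}
For $f=0$ and $t>t_0$, the map $y(t_0)\mapsto y(t)$ is bounded from~$H$ into~$V$, hence compact in~$H$. By the skew-symmetry of~$S$, we also have $|\Arc z|_{V'}\le C|z|_H$.

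Let $\mathcal H^\infty$ be the space of bounded holomorphic functions on $\operatorname{Re}s>0$. An element $G\in\mathcal H^\infty$ which is real, that is, $G(\bar s)=\overline{G(s)}$, acts through the Laplace transform as a causal operator of norm $|G|_\infty$ on $L^2(\bbR_+;\bbR)$. We use Sarason's theorem~\cite{Sar}, as in~\cite{FTZ}: \emph{the distance from $G\in\mathcal H^\infty$ to $\rme^{-s\tau}\mathcal H^\infty$ equals the norm of the operator induced by~$G$ on $L^2(0,\tau)$.}

\begin{lemma}\label{L:sar}
Let $c,\omega,\tau>0$ satisfy $\omega\tau+\arctan(\omega/c)<\pi$. For every $\bar c\ge c$ there is a real $Q\in\mathcal H^\infty$ such that
\[
\Bigl|\frac{1-\rme^{-s\tau}Q}{s+\bar c}\Bigr|_\infty<(\bar c^{\,2}+\omega^2)^{-1/2}.
\]
\end{lemma}
\begin{proof}
The first eigenvalue~$\omega_1^2$ of $-\rmd^2/\rmd t^2$ with $z(0)=0$ and $\dot z(\tau)+cz(\tau)=0$ is given by $\omega_1\tau+\arctan(\omega_1/c)=\pi$. Thus $\omega_1>\omega$. For $z\in H^1(0,\tau)$ with $z(0)=0$,
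\[
\int_0^\tau(\dot z+\bar cz)^2\,\rmd t=\int_0^\tau(\dot z^2+\bar c^{\,2}z^2)\,\rmd t+\bar cz(\tau)^2\ge(\bar c^{\,2}+\omega_1^2)\int_0^\tau z^2\,\rmd t .
\]
By Sarason's theorem, there is $F\in\mathcal H^\infty$ such that $G\coloneqq(s+\bar c)^{-1}-\rme^{-s\tau}F$ satisfies $|G|_\infty<(\bar c^{\,2}+\omega^2)^{-1/2}$. Averaging $F(s)$ and $\overline{F(\bar s)}$, we may take~$F$ real. With $Q\coloneqq(s+\bar c)F/(1+\delta s)$ we get
\[
\frac{1-\rme^{-s\tau}Q}{s+\bar c}=\frac{G}{1+\delta s}+\frac{\delta s}{(1+\delta s)(s+\bar c)},
\]
whose modulus is at most $|G|_\infty+\delta$. It remains to take $\delta>0$ small.
\end{proof}

\begin{definition}\label{D:adm}
Let $\theta\in(0,1)$. A pair $(n,\kappa)$, consisting of an integer $n\ge1$ and a geometrically decaying real sequence $(\kappa_j)_{j\ge0}$, is \emph{$\theta$-admissible} if
\[
\inf_{x\in\bbR}\Bigl(\mathfrak k(x)+\frac{x^2}{(\theta\pi)^2}\Bigr)>1,\qquad\text{where}\quad\mathfrak k(x)\coloneqq\sum_{j\ge0}\kappa_j\cos\bigl((1+\tfrac jn)x\bigr).
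\]
\end{definition}

\begin{lemma}\label{L:adm}
For every $\theta\in(0,1)$ there are $n\ge1$, $\varphi\in(0,\frac\pi{n+1})$, and $q\in(0,1)$ such that
\begin{equation}\label{par}
4n^2\sin^2(\tfrac\varphi2)\,(1-P_0)>(\theta\pi)^2,\qquad P_0\coloneqq\frac{1-q^2}{1+2q\cos((n+1)\varphi)+q^2}.
\end{equation}
For any such choice, $(n,\kappa)$ is $\theta$-admissible, where
\begin{equation}\label{gen}
\sum_{j\ge0}\kappa_j\zeta^j\coloneqq\lambda\,\frac{1-2\cos(\varphi)\zeta+\zeta^2}{1+q\zeta^{n+1}},\qquad\lambda\coloneqq\frac{2qn^2}{(\theta\pi)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $2n\sin\frac{\pi}{2n+2}\to\pi$, we can fix~$n$ and~$\varphi$ with $Z_0\coloneqq4n^2\sin^2(\frac\varphi2)>(\theta\pi)^2$. As $q\to1$ we have $P_0\to0$, which gives~\eqref{par}. Let
\[
Z(x)\coloneqq2n^2(\cos\tfrac xn-\cos\varphi)=Z_0-4n^2\sin^2(\tfrac x{2n}),\qquad P(x)\coloneqq\frac{1-q^2}{1+2q\cos(\frac{n+1}nx)+q^2}>0.
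\]
Multiplying~\eqref{gen} by~$\zeta^n$ and taking $\zeta=\rme^{-\rmi x/n}$, we find
\[
(\theta\pi)^2\mathfrak k(x)=Z(x)\operatorname{Re}\frac{2q\zeta^{n+1}}{1+q\zeta^{n+1}}=Z(x)-Z(x)P(x).
\]
Clearly $Z(x)+x^2\ge Z_0$. If $Z(x)>0$, then $x/n\in(-\varphi,\varphi)+2\pi\mathbb Z$, and so $P(x)\le P_0$. Thus $ZP\le Z_0P_0$ everywhere, and $(\theta\pi)^2\mathfrak k(x)+x^2\ge Z_0(1-P_0)>(\theta\pi)^2$.
\end{proof}

\section{Destabilizing effect of unforeseen convection}\label{S:dest}
\subsection{Switching between two coefficients}
Let $h>0$, and let $A_+(t)$ and $A_-(t)$, $t\in(0,h)$, satisfy Assumption~\ref{A:rc}. Denote by $U_\pm\colon y(0)\mapsto y(h)$ the corresponding solution operators of the free dynamics, and set
\[
\clT\coloneqq\tfrac12(U_+-U_-).
\]
A sequence of signs $(\sigma_j)_{j\ge0}$ defines the coefficient $\Arc(t)\coloneqq A_{\sigma_j}(t-jh)$ for $t\in I_j\coloneqq(jh,jh+h)$. Suppose that~$\clT$ has spectral radius larger than one. Since~$\clT$ is compact, there are then $\varkappa\in\mathbb C$ and a nonzero continuous real-linear map $\ell\colon H\to\mathbb C$ with
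\begin{equation}\label{eig}
\ell\circ\clT=\varkappa\ell,\qquad|\varkappa|>1.
\end{equation}

\begin{lemma}\label{L:switch}
Let Assumption~\ref{A:A} and~\eqref{eig} hold, and let~$\fkC$ contain all the coefficients just defined. For every $2h$-delayed strategy and every $y_0\in H$, there is a sequence of signs such that
\[
|y|_{L^2(I_j;H)}\ge C^{-1}|\varkappa|^{j}|\ell(y_0)|\qquad\text{for all }j\ge0,
\]
with~$C$ independent of~$j$, of~$y_0$, and of the strategy.
\end{lemma}
\begin{proof}
Fix the strategy and~$y_0$. The state $y(jh+h)$ depends only on $\sigma_0,\dots,\sigma_j$, so that
\[
d_j\coloneqq\tfrac12\bigl(y(jh+h)|_{\sigma_j=+}-y(jh+h)|_{\sigma_j=-}\bigr)
\]
is a function of $\sigma_0,\dots,\sigma_{j-1}$. Because the delay is~$2h$, the forcing $f|_{I_j}$ depends only on $\sigma_0,\dots,\sigma_{j-2}$. By the Duhamel formula,
\begin{equation}\label{dj}
d_j=\clT y(jh)+f_j,
\end{equation}
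where $f_j\in H$ is determined by $f|_{I_j}$, and $f_0=0$. In particular, $f_j$ does not depend on~$\sigma_{j-1}$. Hence the control cancels in the difference
\[
d_j|_{\sigma_{j-1}=+}-d_j|_{\sigma_{j-1}=-}=2\clT d_{j-1},\qquad j\ge1.
\]
Applying~$\ell$, we see that one of the two values of~$\sigma_{j-1}$ gives $|\ell(d_j)|\ge|\varkappa||\ell(d_{j-1})|$. We choose the signs successively in this way, and obtain $|\ell(d_j)|\ge|\varkappa|^{j+1}|\ell(y_0)|$.

Let~$y$ be the resulting solution, and let~$\tilde y$ be the one with~$\sigma_j$ reversed. They have the same forcing on~$I_j$, where $z=y-\tilde y$ therefore solves
\[
\dot z+Az+A_{-\sigma_j}z=(A_{-\sigma_j}-A_{\sigma_j})y,\qquad z(jh)=0 .
\]
The right-hand side is bounded in~$V'$ by $C|y|_H$. By~\eqref{wp}, $2|d_j|_H=|z(jh+h)|_H\le C|y|_{L^2(I_j;H)}$.
\end{proof}

\subsection{Shifts by a quarter of a wavelength}
We return to~\eqref{pde}. Fix a solenoidal field $v\in\mathcal C_c^\infty(\Omega;\bbR^d)$ such that $|v|\le1$ in~$\Omega$ and $v=\bfe_1=(1,0,\dots,0)$ in an open ball~$\mathcal O$; see the Appendix.

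\begin{lemma}\label{L:packet}
There are $C_\Omega>0$ and $\xi_0\in(0,1]$, depending only on~$\Omega$, with the following property. Let $p\in\mathcal C_c^\infty(0,h)$ satisfy $p\ge0$, $p(h-t)=p(t)$, and $\xi\coloneqq\int_0^hp\,\rmd t\in(0,\xi_0]$. If
\begin{equation}\label{cond}
\frac{\pi^2\nu}{4\xi^2}+C_\Omega\Bigl(\frac{\xi^2}h+\frac\nu\xi\Bigr)+\rho^2h<\rho,
\end{equation}
then~\eqref{eig} holds for $A_\pm(t)\coloneqq-\rho\pm p(t)\,v\cdot\nabla$.
\end{lemma}
\begin{proof}
Let~$y_\pm$ be free solutions for~$A_\pm$. As $v\cdot\nabla$ is skew-symmetric and~$p$ is symmetric, the product $(y_+(t),y_-(h-t))_H$ is constant. Thus $U_-=U_+^*$. Consequently~$\clT$ is skew-adjoint, and its spectral radius equals its norm. For every unit vector~$\phi$ in the complexification of~$H$,
\[
|\clT|_{\clL(H)}\ge|(\clT\phi,\phi)_H|=|\operatorname{Im}(U_+\phi,\phi)_H|.
\]

Fix a real $\chi\in\mathcal C_c^\infty(\mathcal O)$ with $|\chi|_H=1$, and take~$\xi_0$ smaller than the distance from its support to~$\partial\mathcal O$. Let
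\[
k\coloneqq\frac\pi{2\xi},\qquad\phi(x)\coloneqq\chi(x)\rme^{\rmi kx_1},\qquad\psi(x,t)\coloneqq\rme^{-\nu k^2t}\phi\Bigl(x-\bfe_1\int_0^tp\Bigr).
\]
For $t\in[0,h]$, the function $\psi(t)$ is supported in~$\mathcal O$, and so
\[
|(\partial_t-\nu\Delta+p\,v\cdot\nabla)\psi|_H\le\nu|\Delta\phi+k^2\phi|_H=\nu|\Delta\chi+2\rmi k\partial_1\chi|_H\le C_\Omega\nu/\xi .
\]
The evolution without the reaction term is contractive in~$H$. Hence $|\rme^{-\rho h}U_+\phi-\psi(h)|_H\le C_\Omega\nu h/\xi$. Further, since $k\xi=\pi/2$,
\[
(\psi(h),\phi)_H=-\rmi\,\rme^{-\nu k^2h}\bigl(1-\tfrac12|\chi(\cdot-\xi\bfe_1)-\chi|_H^2\bigr),
\]
and $|\chi(\cdot-\xi\bfe_1)-\chi|_H\le\xi|\partial_1\chi|_H$. For a suitable~$C_\Omega$ it follows, using~\eqref{cond}, that
\[
\rme^{-\rho h}|\clT|_{\clL(H)}\ge1-\nu k^2h-C_\Omega\xi^2-C_\Omega\nu h/\xi>1-\rho h+\rho^2h^2\ge\rme^{-\rho h}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:no}
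Let $r\ge0$ be an integer. There are $C,\nu_0>0$, depending on $(\Omega,\rho,\beta,r)$, such that for each $\nu\le\nu_0$ there is a proper closed subspace $H_0\subset L^2(\Omega)$ with the following property. Let
\[
\tau\ge\tc+C\nu\quad\text{if }r=0,\qquad\qquad\tau\ge C\nu^{1/(2r+2)}\quad\text{if }r\ge1 .
\]
Then, for every $\tau$-delayed strategy on~$\fkC_r$ and every $y_0\notin H_0$, there is $(a,b)\in\fkC_r$, with $a=-\rho$ and~$b$ smooth, for which $\limsup_{t\to\infty}t^{-1}\log|y(t)|_H>0$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{L:switch} and~\ref{L:packet}, with $H_0=\ker\ell$, it suffices to find $h\le\tau/2$ and a profile~$p$ satisfying~\eqref{cond} and $|p^{(j)}|\le\beta$ for $0\le j\le r$.

For $r=0$, let $C_1\ge1$ and $C_1\sqrt\nu\le1$, and take
\[
\xi=\tfrac\pi2\sqrt{\nu/\rho}\,(1+C_1\sqrt\nu),\qquad h=(1+\sqrt\nu)\,\xi/\beta .
\]
Since $\xi<\beta h$, there is a profile $p\le\beta$ with integral~$\xi$. The first term in~\eqref{cond} equals $\rho(1+C_1\sqrt\nu)^{-2}\le\rho-\frac12\rho C_1\sqrt\nu$. The other terms add up to at most $C_2\sqrt\nu$, with~$C_2$ independent of~$C_1$. Thus~\eqref{cond} holds if $C_1>2C_2/\rho$. Moreover, $2h=\tc(1+C_1\sqrt\nu)(1+\sqrt\nu)\le\tc+C\nu$.

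For $r\ge1$, fix a symmetric nonnegative $p_0\in\mathcal C_c^\infty(0,1)$ with integral one, and take
\[
\xi=\pi\sqrt{\nu/\rho},\qquad h=\bigl(|p_0|_{\mathcal C^r}\,\xi/\beta\bigr)^{1/(r+1)},\qquad p(t)=\xi h^{-1}p_0(t/h).
\]
The bounds on~$p^{(j)}$ hold as soon as $h\le1$. The first term in~\eqref{cond} equals $\rho/4$, and the others tend to zero with~$\nu$.
\end{proof}

\section{Stabilization}\label{S:stab}
\subsection{A state-based stabilizing input}
We first give a lower bound for the critical delay which is valid for all values of the parameters.

\begin{theorem}\label{T:state}
Let Assumption~\ref{A:A} hold, and let
\begin{equation}\label{taulow}
0<\tau<\frac{\pi-\arctan(2\varepsilon)}{\sqrt{\gamma\rho}+\rho}.
\end{equation}
Then there is a stabilizing $\tau$-delayed strategy for the class of all~$\Arc$ satisfying Assumption~\ref{A:rc}.
\end{theorem}
\begin{proof}
Set $c\coloneqq\frac12\gamma(1+\varepsilon)$ and $\omega\coloneqq\sqrt{\gamma\rho}\,(1+\varepsilon)$. Then~\eqref{taulow} reads $\omega\tau+\arctan(\omega/c)<\pi$. For $z\in V$, Assumption~\ref{A:rc} gives
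\begin{align}
|cz-\Arc z|_H^2&=|cz-Rz|_H^2+2(Rz,Sz)_H+|Sz|_H^2\notag\\
&\le\bigl((c+\rho)^2+\varepsilon^{-1}\rho^2\bigr)|z|_H^2+(1+\varepsilon)\gamma\langle Az,z\rangle=|\Lambda z|_H^2,\label{sector}
\end{align}
where $\Lambda\coloneqq(c^2+\omega^2+2cA)^{1/2}$.

Let $(e_j)$ be an orthonormal basis of~$H$ with $Ae_j=\alpha_je_j$, and let $c_j\coloneqq c+\alpha_j$. The eigenvalues of~$\Lambda$ satisfy $\Lambda_j^2=c_j^2+\omega^2-\alpha_j^2$. For the finitely many~$j$ with $\alpha_j\le\omega$, take~$Q_j$ from Lemma~\ref{L:sar} with $\bar c=c_j$. For the others, take $Q_j=0$. The ratio $\Lambda_j/c_j$ is a strictly decreasing function of~$\alpha_j$, equal to one at $\alpha_j=\omega$. Therefore
\[
\vartheta\coloneqq\sup_j\Lambda_j|G_j|_\infty<1,\qquad\text{where}\quad G_j\coloneqq(1-\rme^{-s\tau}Q_j)/(s+c_j).
\]

Let $g\coloneqq cy-\Arc y$, and denote by $y_j,g_j$ the coordinates of $y,g$. The rule
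\[
f\coloneqq-\sum_j(Q_jg_j)^{[\tau]}e_j
\]
defines a $\tau$-delayed strategy, by the method of steps. From $\dot y+(A+c)y=g+f$ we obtain $y_j=\rme^{-c_jt}y_j(0)+G_jg_j$. Since $\Lambda_j^2/c_j$ is bounded, causality and~\eqref{sector} give, for every $T>0$,
\[
|\Lambda y|_{L^2((0,T);H)}\le C|y_0|_H+\vartheta|g|_{L^2((0,T);H)}\le C|y_0|_H+\vartheta|\Lambda y|_{L^2((0,T);H)} .
\]
So~$y$ is bounded in $L^2(\bbR_+;V)$, and~$f$ in $L^2(\bbR_+;H)$, by a multiple of $|y_0|_H$. The energy identity then yields $\sup_t|y(t)|_H\le D|y_0|_H$, with~$D$ independent of~$\Arc$.

Finally, \eqref{taulow} remains true with $\rho+\mu$ in place of~$\rho$, for small $\mu>0$. The function $\rme^{\mu t}y$ solves~\eqref{sys} with reaction $R-\mu$ and forcing $\rme^{\mu t}f$. Applying the construction to this equation gives the exponential decay.
\end{proof}

\begin{remark}\label{R:b0}
If $S=0$ we may let $\gamma\to0$, and the bound in~\eqref{taulow} tends to $\pi/(2\rho)$.
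\end{remark}

\subsection{A predictor based on an extrapolated velocity}
For time-regular velocities, we use a predictor as in~\cite{KR}, with the future velocity replaced by a Taylor polynomial.

\begin{theorem}\label{T:taylor}
Let $r\ge1$ and $\tau>0$. If $48\rho\tau<1$ and $4\beta\tau^{r+1}<\sqrt{\nu/\rho}$, then there is a stabilizing $\tau$-delayed strategy for~$\fkC_r$.
\end{theorem}
\begin{proof}
For $t>0$, let $b_t(t')\coloneqq\sum_{j<r}\partial_t^jb(t)(t'-t)^j/j!$. This field is determined by the past of~$b$, is solenoidal and tangent to the boundary, and satisfies $|b-b_t|\le\beta\tau^r$ on $[t,t+\tau]$. Let~$z_t$ solve $\dot z+Az+b_t\cdot\nabla z=0$ with $z(t)=y(t)$, and set
\[
f(t+\tau)\coloneqq-2\rho\,z_t(t+\tau).
\]
This is a continuous function of~$t$, because $y(t)$ and the coefficients of~$b_t$ are continuous in~$t$.

The difference $y-z_t$ solves the equation of~$z_t$ with zero initial state and forcing $(b_t-b)\cdot\nabla y-ay+f$. That evolution is contractive in~$H$. Hence $g\coloneqq f+2\rho y$ satisfies
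\[
|g(t+\tau)|_H\le2\rho\int_t^{t+\tau}\bigl(\beta\tau^r|\nabla y|_H+3\rho|y|_H+|g|_H\bigr)\,\rmd t' ,
\]
while $|g|_H\le C|y_0|_H$ on $(0,\tau)$. Let $\|\cdot\|$ be the norm of $L^2(\Omega\times(0,T))$. By Young's convolution inequality and $2\rho\tau\le\frac12$,
\[
\|g\|\le C|y_0|_H+4\rho\beta\tau^{r+1}\|\nabla y\|+12\rho^2\tau\|y\|\le C|y_0|_H+\sqrt{\nu\rho}\,\|\nabla y\|+\tfrac\rho4\|y\| .
\]
The energy identity now gives
\begin{align*}
\tfrac12|y(T)|_H^2+\nu\|\nabla y\|^2+\rho\|y\|^2&\le\tfrac12|y_0|_H^2+\|g\|\|y\|\\
&\le\tfrac12|y_0|_H^2+C|y_0|_H\|y\|+\nu\|\nabla y\|^2+\tfrac\rho2\|y\|^2 .
\end{align*}
Thus $|y(T)|_H\le D|y_0|_H$, with~$D$ independent of~$T$ and $(a,b)$. As the hypotheses are strict inequalities, we conclude as in the proof of Theorem~\ref{T:state}.
\end{proof}

\subsection{An explicit output-based stabilizing input}
We now use only the output $w=Wy$, and take
\begin{equation}\label{input}
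f=Bu^{[\tau]},\qquad u(t)\coloneqq-\rho\sum_{j\ge0}\kappa_j\,w(t-\tfrac{j\tau}n).
\end{equation}
For~$\kappa$ as in~\eqref{gen}, this is the recursion~\eqref{taps}.

\begin{theorem}\label{T:out}
Let $(n,\kappa)$ be $\theta$-admissible and let $M>0$. There are positive constants $\varepsilon_0,\eta_0,\mu,D$, depending only on $(\theta,n,\kappa,M)$, with the following property. If Assumptions~\ref{A:A}--\ref{A:BW} hold with $\varepsilon\le\varepsilon_0$ and $\eta\le\eta_0$, and if $0<\tau\le\theta\tc$, then the solution of~\eqref{sys} with the input~\eqref{input} satisfies
\[
|y(t)|_H\le D\rme^{-\mu\rho t}|y_0|_H,\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
Rescaling time, we may assume that $\rho=1$. Then $\gamma=\varepsilon^{-2}$ and $\tau\le\theta\pi\varepsilon$. We take $\varepsilon\le1$, and denote by~$C$ constants depending only on $(\theta,n,\kappa,M)$. Let $\mathrm D(A)$ be the domain of~$A$ in~$H$, with the graph norm, and let
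\[
Y\coloneqq L^2(\bbR_+;H),\qquad X\coloneqq\{z\in L^2(\bbR_+;\mathrm D(A))\mid\dot z\in Y,\ z(0)=0\}.
\]
We write $\|\cdot\|$ for the norm of~$Y$. For $\varsigma\ge0$, define $\clP_\varsigma\colon X\to Y$ by
\[
\clP_\varsigma z\coloneqq\dot z+(A+\varsigma)z+\Arc z+BW\clK z,\qquad\clK z\coloneqq\sum_{j\ge0}\kappa_jz^{[(1+j/n)\tau]} .
\]
The closed-loop equation is $\clP_0y=0$, in the weak sense. The operator~$\clK$ has norm at most $|\kappa|_{\ell^1}$, both in~$Y$ and in $L^2(\bbR_+;V)$.

\emph{Step 1: an a priori estimate.} Let $z\in X$, $g\coloneqq\clP_\varsigma z$, $E\coloneqq\|A^{1/2}z\|^2$, and $N\coloneqq\|z\|^2+E=|z|^2_{L^2(\bbR_+;V)}$. Since~$z$ vanishes in~$V$ at $t=0$ and as $t\to\infty$, we have $(\dot z,z)_Y=(\dot z,Az)_Y=0$. Testing the equation with~$z$ gives
\begin{equation}\label{e1}
E+(\clK z,z)_Y\le\|z\|^2+C\eta N+\|g\|\|z\| .
\end{equation}
In particular, $N\le C(\|z\|^2+\|g\|^2)$ if~$\eta$ is small. Testing with~$\dot z$ gives $\|\dot z\|\le\varepsilon^{-1}E^{1/2}+C\|z\|+\|g\|$, and hence
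\begin{equation}\label{e2}
\varepsilon^2\|\dot z\|^2\le E+C\varepsilon(N+\|g\|^2).
\end{equation}
By admissibility and $\tau\le\theta\pi\varepsilon$, there is $\delta=\delta(\theta,n,\kappa)>0$ such that $\mathfrak k(\omega\tau)+\varepsilon^2\omega^2\ge1+\delta$ for all $\omega\in\bbR$. The extension of~$z$ by zero lies in $H^1(\bbR;H)$, so Plancherel's theorem yields
\begin{equation}\label{e3}
(1+\delta)\|z\|^2\le(\clK z,z)_Y+\varepsilon^2\|\dot z\|^2 .
\end{equation}
Adding~\eqref{e1}--\eqref{e3}, we arrive at
\[
\delta\|z\|^2\le C(\varepsilon+\eta)(\|z\|^2+\|g\|^2)+\|g\|\|z\| .
\]
For small~$\varepsilon_0$ and~$\eta_0$, there is therefore $C_1=C_1(\theta,n,\kappa,M)$ such that
\begin{equation}\label{apriori}
\|z\|\le C_1\|\clP_\varsigma z\|\qquad\text{for all }z\in X\text{ and }\varsigma\ge0 .
\end{equation}

\emph{Step 2: invertibility.} For $\varsigma\ge1$, the operator $\frac{\rmd}{\rmd t}+A+\varsigma\colon X\to Y$ is bijective, and its inverse has norm $O(\varsigma^{-1/2})$ from~$Y$ into $L^2(\bbR_+;V)$. The remaining terms of~$\clP_\varsigma$ are bounded from $L^2(\bbR_+;V)$ into~$Y$. So~$\clP_\varsigma$ is bijective for large~$\varsigma$. By~\eqref{apriori} and a Neumann series, bijectivity passes from~$\varsigma$ to every $\varsigma'\ge0$ with $|\varsigma-\varsigma'|\le(2C_1)^{-1}$. Hence~$\clP_0$ is bijective.

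Next, we have
\[
\clP^\mu\coloneqq\rme^{\mu t}\clP_0\rme^{-\mu t}=\clP_0-\mu+BW(\clK_\mu-\clK),
\]
where~$\clK_\mu$ has the weights $\kappa_j\rme^{\mu(1+j/n)\tau}$. Since~$\kappa$ decays geometrically and $\tau\le\pi$, we can fix $\mu=\mu(\theta,n,\kappa,M)>0$ such that $|\clP^\mu-\clP_0|_{\clL(Y)}\le(2C_1)^{-1}$. Then $\clP^\mu\colon X\to Y$ is bijective, and $\|z\|\le2C_1\|\clP^\mu z\|$.

\emph{Step 3: the initial state.} Let~$y$ be the closed-loop solution, which exists and is unique by the method of steps. The energy identity gives
\begin{equation}\label{e4}
\tfrac{\rmd}{\rmd t}|y|_H^2\le C\bigl(|y|_H^2+|\clK y|_H^2\bigr).
\end{equation}
As~$\clK$ is causal, Gronwall's lemma shows that $|y(t)|_H\le C|y_0|_H$ for $t\le1$. Let $\chi(t)\coloneqq\min\{t,1\}$. Then $z=\chi y$ is a weak solution of $\clP_0z=g$, $z(0)=0$, with
\[
g\coloneqq\dot\chi y+BW\bigl((1-\chi)\clK y-\clK((1-\chi)y)\bigr).
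\]
This function involves only $y|_{(0,1)}$, and $\|\rme^{\mu t}g\|\le C|y_0|_H$. By uniqueness, $\rme^{\mu t}z=(\clP^\mu)^{-1}(\rme^{\mu t}g)$. It follows that $\|\rme^{\mu t}y\|+\|\rme^{\mu t}\clK y\|\le C|y_0|_H$. Multiplying~\eqref{e4} by $\rme^{2\mu t}$ and integrating, we obtain the assertion.
\end{proof}

\begin{remark}\label{R:static}
A static input corresponds to $\kappa_j=0$ for $j\ge1$. Evaluation at $x=\pi/2$ shows that it can be $\theta$-admissible only if $\theta<\frac12$. Conversely, $\pi\cos x+x^2\ge\pi^2/4$, so that $\kappa_0=(\pi\theta^2)^{-1}$ is admissible for every $\theta<\frac12$. The three additional terms in~\eqref{taps} thus double the range of delays covered by Theorem~\ref{T:out}.
\end{remark}

\begin{remark}
Suppose that the measured output is $Wy+e$, with a bounded error~$e$. The assumptions are invariant under time shifts, so the Duhamel formula gives
\[
|y(t)|_H\le D\rme^{-\mu\rho t}|y_0|_H+D\mu^{-1}|\kappa|_{\ell^1}|Be|_{L^\infty(\bbR_+;H)} .
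\]
\end{remark}

\section{Satisfiability of the assumptions and the critical delay}\label{S:sat}
Partition~$\Omega$, up to a null set, into cells $\Omega_1,\dots,\Omega_m$ of positive measure and diameter at most~$\delta$. Fix $\vartheta\in(0,1]$. In each cell take arbitrary measurable sets $\omega_i^1,\omega_i^2\subseteq\Omega_i$ of measure at least $\vartheta|\Omega_i|$, and define
\begin{equation}\label{BW}
Bu\coloneqq\sum_{i=1}^mu_i\frac{|\Omega_i|}{|\omega_i^1|}1_{\omega_i^1},\qquad(Wz)_i\coloneqq\frac1{|\omega_i^2|}\int_{\omega_i^2}z\,\rmd x .
\end{equation}
Up to normalization, these are actuators and sensors of the type used in~\cite[Sect.~6]{KR}.

\begin{lemma}\label{L:BW}
The operators~\eqref{BW} satisfy Assumption~\ref{A:BW} with $M=\vartheta^{-1}$, and with $\eta\to0$ as $\delta\to0$, for fixed $(\nu,\rho,\vartheta)$. If the cells are convex, we can take $\eta=2\vartheta^{-1}\delta\sqrt{\rho/\nu}$.
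\end{lemma}
\begin{proof}
For $k\in\{1,2\}$, let $J_kz$ be equal, on each~$\Omega_i$, to the mean of~$z$ over~$\omega_i^k$. Then $|J_k|_{\clL(H)}\le\vartheta^{-1/2}$ and $(BWz,z')_H=(J_2z,J_1z')_H$. This gives the value of~$M$, as well as
\[
|BW-\mathbf 1|_{\clL(V,V')}\le2\vartheta^{-1/2}\max_k|J_k-\mathbf 1|_{\clL(V,H)} .
\]
Since~$J_k$ fixes the cellwise constant functions, $|J_kz-z|_H$ is at most $2\vartheta^{-1/2}$ times the distance from~$z$ to these functions. That distance tends to zero with~$\delta$ for uniformly continuous~$z$. By density, it does so uniformly on compact subsets of~$H$, hence on the unit ball of~$V$. For convex cells, the Poincar\'e inequality~\cite{Beb} bounds it by $\frac\delta\pi|\nabla z|_H\le\frac\delta\pi\sqrt{\rho/\nu}\,|z|_V$.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Omega\subset\bbR^d$, $d\ge2$, be a bounded Lipschitz domain, let $\rho,\beta>0$, and consider~\eqref{pde} with homogeneous Dirichlet or Neumann conditions.
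\begin{enumerate}
\item[\rm(i)] There is $C=C(\Omega,\rho,\beta)$ such that, for all small~$\nu$,
\[
\Bigl|\tau_*(\fkC_0)-\frac\pi\beta\sqrt{\frac\nu\rho}\Bigr|\le C\nu .
\]
\item[\rm(ii)] Let $\theta\in(0,1)$ and $\vartheta\in(0,1]$, and fix $(n,\varphi,q,\lambda)$ as in Lemma~\ref{L:adm}. There are $\varepsilon_0,\delta_0,\mu,D>0$, depending only on these numbers, with the following property. If $\sqrt{\nu\rho}\le\varepsilon_0\beta$, $0<\tau\le\theta\tc$, and the cells are small enough, then the input~\eqref{taps}, with the operators~\eqref{BW}, gives
\[
|y(t)|_H\le D\rme^{-\mu\rho t}|y_0|_H\qquad\text{for all }t\ge0,\ y_0\in H,\ (a,b)\in\fkC_0 .
\]
Convex cells are small enough if $\delta\le\delta_0\sqrt{\nu/\rho}$.
\item[\rm(iii)] For each $r\ge1$ there is $C=C(\Omega,\rho,\beta,r)$ such that, for all small~$\nu$,
\[
C^{-1}\nu^{1/(2r+2)}\le\tau_*(\fkC_r)\le C\nu^{1/(2r+2)} .
\]
\end{enumerate}
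\end{theorem}
\begin{proof}
The upper bounds in~(i) and~(iii) follow from Theorem~\ref{T:no}. By Theorem~\ref{T:state},
\[
\tau_*(\fkC_0)\ge\frac{1-\pi^{-1}\arctan(2\varepsilon)}{1+\varepsilon}\,\tc\ge\bigl(1-(1+\tfrac2\pi)\varepsilon\bigr)\tc=\tc-(\pi+2)\frac\nu{\beta^2}.
\]
The lower bound in~(iii) follows from Theorem~\ref{T:taylor}. Part~(ii) follows from Theorem~\ref{T:out} and Lemmas~\ref{L:adm} and~\ref{L:BW}.
\end{proof}

In a polyhedral domain, part~(ii) needs $O((\rho/\nu)^{d/2})$ actuators and sensors. This is the order of the number of unstable eigenvalues of $\nu\Delta+\rho$.

\section{Stabilization to Navier--Stokes trajectories}\label{S:NS}
Let $\mathbb T^d=(\bbR/2\pi\mathbb Z)^d$, $d\in\{2,3\}$. Let~$H$ and~$V$ be the spaces of solenoidal fields in $L^2(\mathbb T^d)^d$ and $H^1(\mathbb T^d)^d$, and let~$\Pi$ be the orthogonal projection onto~$H$. A \emph{target} is a smooth solenoidal field $b=b(x,t)$ with $|b|\le\beta$ and $|\nabla b|\le\rho$, the latter in the matrix operator norm. No condition is imposed on spatial means. Each target solves the Navier--Stokes system for some external force. If the controlled flow is driven by the same force plus~$f$, then its deviation~$y$ from~$b$ satisfies
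\begin{equation}\label{NS}
\dot y+Ay+\Arc y+\Pi(y\cdot\nabla y)=f,
\end{equation}
with $A=-\nu\Delta$, $Sy=\Pi(b\cdot\nabla y)$, and $Ry=\Pi(y\cdot\nabla b)$. Assumptions~\ref{A:A}--\ref{A:rc} hold with $\gamma=\beta^2/\nu$.

Here, strategies may use the past of the target, take values in $L^2_{\rm loc}(\bbR_+;H)$, and need only be defined for~$y_0$ in a ball of~$V$ around zero. A strategy is \emph{locally stabilizing} if there are $D,\mu>0$ such that, for all these~$y_0$ and all targets, \eqref{NS} has a global strong solution with $|y(t)|_V\le D\rme^{-\mu t}|y_0|_V$. The ball and the constants may depend on~$\nu$. Let $\tau_*^{\rm NS}$ be the corresponding critical delay.

We use the instability of the Kolmogorov flow~\cite{MS}, in the following form: \emph{there are an integer $J\ge2$ and a number $\mathsf R>0$ such that the planar Navier--Stokes system with viscosity $\mathsf R^{-1}$, linearized at $\sin(x_2)\bfe_1$, has an exponentially growing eigenmode $\rme^{\rmi x_1/J}\phi(x_2)$, with~$\phi$ of period~$2\pi$.}

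\begin{theorem}\label{T:NS}
For $d\in\{2,3\}$ and fixed $\rho,\beta>0$,
\[
1\le\liminf_{\nu\to0}\frac{\tau_*^{\rm NS}}{\tc}\le\limsup_{\nu\to0}\frac{\tau_*^{\rm NS}}{\tc}\le J\sqrt{\mathsf R} .
\]
The lower bound is obtained with the input~\eqref{taps}, applied to each component of~$y$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $\theta\in(0,1)$ and a small~$\nu$, and let $\tau=\theta\tc$. Use~\eqref{BW} componentwise on small cubes, with $\Pi B$ in place of~$B$. The bounds of Lemma~\ref{L:BW} are unchanged, so Theorem~\ref{T:out} applies to the linear part of~\eqref{NS}. We use the notation and the time scale of its proof. By~\eqref{e1}, \eqref{e2}, and the equation itself, the inverse of $\clP^\mu\colon X\to Y$ is bounded uniformly in the target.

Write $\rme^{\mu t}y=z_0+z$, with $z_0(t)\coloneqq\rme^{-t(A+1)}y_0$ and $z\in X$. The closed-loop system becomes
\[
z=-(\clP^\mu)^{-1}\Bigl(g_0+\rho^{-1}\rme^{-\mu t}\Pi\bigl((z_0+z)\cdot\nabla(z_0+z)\bigr)\Bigr),
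\]
where~$g_0$ is obtained by applying the expression defining~$\clP^\mu$ to~$z_0$. The norms of~$g_0$ in~$Y$ and of~$z_0$ in $\widetilde X\coloneqq L^2(\bbR_+;\mathrm D(A))\cap H^1(\bbR_+;H)$ are at most $C|y_0|_V$. Since $\mathrm D(A)\subset L^\infty$ for $d\le3$, and $\widetilde X\subset L^\infty(\bbR_+;V)$, the map $(z,z')\mapsto\Pi(z\cdot\nabla z')$ is bounded from $\widetilde X\times\widetilde X$ into~$Y$. For small $|y_0|_V$, the contraction principle gives a solution with $|z|_{\widetilde X}\le C|y_0|_V$, uniformly in the target. Strong solutions are unique, so the feedback defines a locally stabilizing strategy.

\emph{Upper bound.} Let~$K$ be the largest multiple of~$J$ with $\mathsf R\nu K^2\le\rho$, and let $b_0\coloneqq\mathsf R\nu K\sin(Kx_2)\bfe_1$. Then $|\nabla b_0|\le\rho$ and $|b_0|=O(\sqrt\nu)$. By scaling, the generator~$G$ of the linearization at~$b_0$ has an eigenfunction
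\[
\Phi=\rme^{\rmi kx_1}\phi(Kx_2),\qquad k\coloneqq K/J,
\]
whose eigenvalue~$\alpha$ has positive real part. If $d=3$, its third component is zero.

Let $\xi\coloneqq\pi/(2k)$. For a suitable $h=(1+o(1))\xi/\beta$ there is $p\in\mathcal C_c^\infty(0,h)$ with $0\le p\le\beta-\mathsf R\nu K$ and integral~$\xi$. All concatenations of the fields $b_\pm\coloneqq b_0\pm p(t)\bfe_1$ are targets. As~$G$ commutes with translations in~$x_1$, we have $U_\pm\Phi=\rme^{\alpha h}\rme^{\mp\rmi k\xi}\Phi$. Hence $\clT\Phi=-\rmi\rme^{\alpha h}\Phi$, and~\eqref{eig} holds.

Suppose that a $2h$-delayed strategy is locally stabilizing. Fix $\bar y\in V$ with $\ell(\bar y)\ne0$, and let $y_0=\delta\bar y$ with small $\delta>0$. For all sequences of signs and all~$t$,
\[
|\Pi(y\cdot\nabla y)|_{V'}\le C|y|_V^2\le C\delta^2 .
\]
By~\eqref{wp}, identity~\eqref{dj} holds up to an error of norm at most $C\delta^2$. As in Lemma~\ref{L:switch}, we can then choose the signs so that
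\[
|\ell(d_0)|\ge\delta|\ell(\bar y)|-C\delta^2,\qquad|\ell(d_j)|\ge|\varkappa||\ell(d_{j-1})|-C\delta^2\quad\text{for }j\ge1 .
\]
For small~$\delta$ we have $|\ell(d_0)|>C\delta^2/(|\varkappa|-1)$, and so $|\ell(d_j)|\to\infty$. This contradicts the bound $|d_j|_H\le D|y_0|_V$. Therefore $\tau_*^{\rm NS}\le2h=(J\sqrt{\mathsf R}+o(1))\tc$.
\end{proof}

\section{Concluding remarks}\label{S:fin}
Theorem~\ref{T:main} also tells how much of the preview used in~\cite{KR} is needed. Suppose that at time~$t$ the coefficients are known up to time $t+\tau_{\rm f}$, with $\tau_{\rm f}<\tau$. Any resulting controller is a $(\tau-\tau_{\rm f})$-delayed strategy. Conversely, any $(\tau-\tau_{\rm f})$-delayed strategy can be implemented, starting at time~$\tau_{\rm f}$ from the state $y(\tau_{\rm f})$. The critical delay for~$\fkC_0$ is then $\tau_{\rm f}+\tau_*(\fkC_0)$. So the forecast has to cover the whole delay, except for a final part of length $\tc+O(\nu)$.

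The thresholds concern the worst case over a class of coefficients, and a particular flow may allow longer delays. We have not determined the sharp constants for~$\fkC_r$, $r\ge1$, or for the Navier--Stokes equations. Compressible velocities, and actuators confined to a fixed subdomain, are not covered by the stabilization results. The impossibility result in Theorem~\ref{T:no} applies to these settings as well, since they only enlarge the class of coefficients or restrict the controller.

\appendix
\section*{Appendix}
We construct the field~$v$ of Section~\ref{S:dest}. Assume that $0\in\Omega$. Let~$\chi$ be a smooth function of the variables other than~$x_2$, with small support, $0\le\chi\le1$, and $\chi=1$ near the origin. Let $g\in\mathcal C_c^\infty(\bbR)$ satisfy $|g'|\le1$, and $g(x_2)=x_2$ near zero. For small $\delta>0$, the field
\[
v\coloneqq\bigl(g'(x_2/\delta)\chi,\ -\delta g(x_2/\delta)\partial_1\chi,\ 0,\dots,0\bigr)
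\]
is solenoidal, compactly supported in~$\Omega$, and equal to~$\bfe_1$ near the origin. Taylor's formula for the nonnegative function $1-\chi$ gives $(\partial_1\chi)^2\le2|\partial_1^2\chi|_\infty(1-\chi)$. Thus $|v|^2\le\chi+C\delta^2(1-\chi)\le1$ for small~$\delta$.

\end{document}
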